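# On the Structure of Convex Belief Bases and its Application to Horn Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Infra contraction rests on the *convexity* property: every belief set between full meet and some maxichoice contraction is the outcome of a partial meet contraction. For belief bases this property is known to fail in general. In this paper we determine the bases for which it holds, in classical propositional logic and with arbitrary formulas as inputs. We show that kernel (equivalently, infra) contraction and partial meet contraction coincide on a base if and only if any three distinct members $\alpha,\beta,\gamma$ satisfy $\alpha\wedge\beta\models\gamma$ or $\gamma\models\alpha\vee\beta$. Our main result treats *saturated* kernel contraction, and extends Hansson's theorem for belief sets to a necessary and sufficient condition on bases, finite or infinite. The base must arrange the valuations in a chain of layers, and on each layer either it can express complements, or its non-constant members are pairwise equivalent or exclusive. We then list all the Horn belief sets over $n$ atoms on which infra and partial meet contraction coincide. None of them excludes more than $n+1$ valuations. Finally, for finite bases, deciding either coincidence is $\Pi^p_2$-complete for a given input, but only coNP-complete for all inputs at once.

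## 1. Introduction

In their study of Horn contraction, Booth, Meyer, Varzinczak, and Wassermann (2011) isolated a property of classical belief sets which they called *Convexity*: every belief set lying between full meet contraction and some maxichoice contraction can be obtained by partial meet contraction. They gave one example showing that the property fails for belief bases, and another showing that it fails for Horn belief sets. They then admitted all the intermediate sets as outcomes, under the name *infra contraction*, and proved that this yields exactly the kernel contraction of Hansson (1994).

These results place belief sets on one side of a boundary and some bases on the other, but they do not locate the boundary. Logical closure is not necessary for Convexity: it holds for every base linearly ordered by entailment, and for the base $\{p,q,p\leftrightarrow q\}$. We therefore ask: *for which bases does Convexity hold?* Equivalently, on which bases does one lose nothing by using partial meet contraction only?

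The question has two readings, and we answer both. The first asks that *every* intermediate set be a partial meet outcome. This is the Base Convexity principle of Booth et al., and it turns out to depend only on the three-element subsets of the base. The second asks this only of the intermediate sets which are logically closed relative to the base. It is the reading under which belief sets satisfy Convexity. Our main result is a structure theorem for this case. The bases in question are built by stacking layers of just two kinds, one exemplified by a belief set and the other by $\{p,q,p\leftrightarrow q\}$.

One consequence is that the gap between the constructions cannot in general be closed by adding a few formulas to a base. If the base contains $k$ logically independent formulas, the enlarged base needs at least $2^{k-1}$ members. For Horn belief sets we show that the counterexample of Booth et al. is typical, since Convexity holds for only three small families.

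After the preliminaries (Section 2), we treat the first reading in Section 3 and the second in Section 4, which contains the main result. Section 5 deals with Horn logic and Section 6 with computational complexity. We then discuss related work and some remaining questions. All proofs are collected in Appendix A.

## 2. Preliminaries

We work in classical propositional logic over a set of atoms $\mathfrak P$, which may be infinite except in Section 5. The set of valuations is $\mathcal W$, the set of models of a formula or set of formulas $X$ is $[X]$, and $Cn(X)$ is the set of its consequences. A *base* is any set of formulas, and a *belief set* is a base closed under $Cn$. A subset $X$ of a base $B$ is *saturated* if $X=B\cap Cn(X)$.

**Definition 1 (Remainder Sets)** *$B\bot\varphi$ is the set of maximal subsets of $B$ that do not entail $\varphi$. Its elements are the* remainder sets. *A* partial meet outcome *is the intersection of a non-empty family of remainder sets.*

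A *partial meet contraction* selects such a family, as a function of $B\bot\varphi$, and returns its intersection (Alchourrón, Gärdenfors, & Makinson, 1985). Remainder sets are saturated, and hence so are all partial meet outcomes.

**Definition 2 (Infra Remainder Sets)** *$X\in B\downarrow\varphi$ if and only if $\bigcap(B\bot\varphi)\subseteq X\subseteq R$ for some $R\in B\bot\varphi$.*

An *infra contraction* selects one element of $B\downarrow\varphi$. A *$\varphi$-kernel* is a minimal subset of $B$ entailing $\varphi$. A *kernel contraction* removes from $B$ a subset of the union of the $\varphi$-kernels which meets each non-empty one, chosen as a function of the set of $\varphi$-kernels. A *saturated kernel contraction* then replaces the result $X$ by $B\cap Cn(X)$. All these operators return $B$ when $\varphi$ is a tautology.

**Definition 3 (Convex and Weakly Convex Bases)** *$B$ is* convex at $\varphi$ *if every element of $B\downarrow\varphi$ is a partial meet outcome. It is* weakly convex at $\varphi$ *if every saturated element of $B\downarrow\varphi$ is a partial meet outcome. It is* (weakly) convex *if it is (weakly) convex at every formula.*

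The following is a restatement of the link between infra and kernel contraction due to Booth et al. (2011, Theorem 7).

**Observation 1** *$B$ is convex if and only if its kernel contractions are exactly its partial meet contractions. It is weakly convex if and only if its saturated kernel contractions are exactly its partial meet contractions.*

In this terminology the known positive result reads as follows.

**Theorem 1 (Hansson, 1994)** *Every belief set is weakly convex.*

Finally, the *trace* of a valuation $w$ is $t(w)=\{\beta\in B\mid w\in[\beta]\}$. We write $w\le v$ if $t(w)\supseteq t(v)$, and $w<v$ if the inclusion is strict. Thus lower valuations satisfy more of the base. We call $w$ and $v$ *incomparable* if neither $w\le v$ nor $v\le w$.

## 3. Belief Base Contraction

We begin with Base Convexity in its original form. Although it quantifies over all inputs and all subsets of the base, it reduces to a local condition.

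**Theorem 2 (Three-Formula Test)** *For any base $B$ the following are equivalent:*

1. *$B$ is convex;*
2. *For all pairwise distinct $\alpha,\beta,\gamma\in B$, either $\alpha\wedge\beta\models\gamma$ or $\gamma\models\alpha\vee\beta$;*
3. *For all incomparable valuations $w$ and $v$, the set $t(w)\setminus t(v)$ has exactly one element.*

**Example 1** *A base passes the test if it is linearly ordered by entailment, or if any two of its members entail all the others (as in $\{p,q,p\leftrightarrow q\}$), or if the disjunction of any two of its members is a tautology. The base $\{p,q,r\}$ fails it. So does the base $\{p\to q,\ q\to r,\ p\wedge q\to r,\ p\wedge r\to q\}$ of Booth et al.: take the second and third formulas for $\alpha$ and $\beta$, and the first for $\gamma$.*

The standard axiomatizations of base kernel and base partial meet contraction differ only in that the former has Core-retainment where the latter has Relevance (Hansson, 1999). So Theorem 2 also identifies the bases on which these two postulates are equivalent, given Success, Inclusion and Uniformity.

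## 4. Saturated Base Contraction

Weak convexity admits no test of this kind, since every base is included in a belief set. It depends instead on the order which the base induces on valuations.

**Definition 4 (Layers)** *$B$ is* layered *if $\mathcal W$ can be partitioned into a linearly ordered family of non-empty sets, called* layers, *such that $w<v$ if and only if the layer of $w$ is earlier than the layer of $v$.*

The layers are unique when they exist. Two valuations in the same layer either have the same trace or are incomparable. We say that a formula, or a set of formulas, *splits* a layer $P$ if it holds at some but not all members of $P$.

**Definition 5 (Complemented Layers and Fans)** *A layer $P$ of a layered base $B$ is*

- complemented *if, for every finite $X\subseteq B$ that splits $P$, there is a $Y\subseteq B$ with $[Y]\cap P=P\setminus[X]$;*
- *a* fan *if, for every $\beta\in B$ that splits $P$, all members of $[\beta]\cap P$ have the same trace.*

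*$B$ is* stratified *if it is layered and each of its layers is complemented or a fan.*

On a complemented layer the base can express negation. On a fan, any two splitting formulas are either equivalent or mutually exclusive. We can now state our main result.

**Theorem 3 (Stratification)** *A base is weakly convex if and only if it is stratified.*

So saturated kernel contraction and partial meet contraction coincide precisely on the stratified bases. Theorem 1 is a case with at most two layers.

**Example 2** *For a belief set $K$ the layers are $[K]$ and its complement, when non-empty. The first has a single trace, and so is a fan. The second is complemented: take $Y=\{(\bigwedge X)\to\kappa\mid\kappa\in K\}$. The base $\{p,q,p\leftrightarrow q\}$ also has two layers. Its second layer is a fan with three traces, and is not complemented.*

**Example 3** *Hansson's base $\{p,\ p\vee q,\ p\leftrightarrow q\}$ is not layered. It has the traces $\{p,\ p\vee q\}\supset\{p\vee q\}$, and the trace $\{p\leftrightarrow q\}$ is incomparable with both. The base $\{p,\neg p,q,\neg q\}$ has a single layer, which is neither complemented nor a fan.*

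The two kinds of layer can be stacked freely. Suppose $\mathfrak P$ is finite. Choose any ordered partition of $\mathcal W$ into layers, and any partition of each layer into cells. For a layer $P$, let $L$ be the union of the earlier layers, and put into $B$ a formula with models $L\cup P$. To make $P$ a fan, add a formula with models $L\cup C$ for each of its cells $C$. To make it complemented, add one with models $L\cup(P\setminus C)$ instead.

The infinite case does not follow from the finite one by taking unions.

**Example 4** *Let $\chi_i=\neg p_1\wedge\ldots\wedge\neg p_{i-1}\wedge p_i$, and let $B_n$ consist of the disjunctions of the non-empty subsets of $\{\chi_1,\ldots,\chi_n\}$. Every $B_n$ is stratified. For $\bigcup_n B_n$, the first layer consists of the valuations satisfying some $\chi_i$. The formula $\chi_1\vee\chi_2$ shows that it is not a fan, and $X=\{\chi_1\}$ shows that it is not complemented.*

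For finite bases, stratification is a severe restriction. Call $k$ formulas *independent* if all $2^k$ combinations of their truth values are satisfiable.

**Corollary 1** *Let $B$ be a weakly convex base with $n$ members. Then $B$ has at most $2n+1$ traces. If $B$ contains independent formulas $\beta_1,\ldots,\beta_k$ with $k\ge1$, then $n\ge 2^{k-1}$. If moreover $k\geq 3$, then every Boolean combination of the $\beta_i$ which follows from $\bigwedge_i\beta_i$ and is strictly stronger than $\bigvee_i\beta_i$ is equivalent to a subset of $B$.*

In this sense a finite base with three independent beliefs can be weakly convex only by being logically closed in the region between their conjunction and their disjunction.

## 5. Horn Contraction

In this section $\mathfrak P$ is finite. A *Horn clause* is an implication whose body is a (possibly empty) conjunction of atoms and whose head is an atom or $\bot$. It is *definite* if its head is an atom. A *Horn formula* is a conjunction of Horn clauses, and a *Horn belief set* is a set of Horn formulas containing all its Horn consequences.

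If we regard a Horn belief set $H$ as a base, its saturated subsets are the Horn belief sets included in it. So the infra $e$-remainder sets of Booth et al. are the saturated elements of $H\downarrow\varphi$. It follows that infra $e$-contraction and the partial meet $e$-contraction of Delgrande (2008) coincide on $H$ exactly when $H$ is weakly convex at every *Horn* formula. This restriction on inputs turns out to make no difference.

**Theorem 4** *For a Horn belief set $H$ over finitely many atoms the following are equivalent:*

1. *$H$ is weakly convex at every Horn formula;*
2. *$H$ is stratified;*
3. *$H$ is equivalent to a set of non-tautological Horn clauses of one of these forms:*
   - *(a) any set of clauses each of which mentions every atom;*
   - *(b) a set of definite clauses with a common head, each omitting at most one atom;*
   - *(c) a single definite clause omitting exactly two atoms.*

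Counting the countermodels in each form gives the following.

**Corollary 2** *If a Horn belief set over $n$ atoms excludes more than $n+1$ valuations, then it has an infra $e$-contraction which is not a partial meet $e$-contraction.*

For bases of clauses the restriction to Horn inputs does make a difference. In the definite case it adds one family.

**Theorem 5** *A set $B$ of non-tautological definite clauses over finitely many atoms is convex at every Horn formula if and only if it passes the three-formula test or no two of its members have the same head.*

For instance, $\{p,q,r\}$ is convex at every Horn formula, although it is not even weakly convex when all inputs are allowed.

## 6. Deciding Convexity

One might expect convexity at all inputs to be harder to decide than convexity at a single input. Theorems 2 and 3 show that the opposite is true, unless the polynomial hierarchy collapses.

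**Theorem 6** *The following hold both for convexity and for weak convexity.*

1. *Given a finite base $B$ and a formula $\varphi$, deciding whether $B$ has the property at $\varphi$ is $\Pi^p_2$-complete.*
2. *Given a finite base $B$, deciding whether it has the property at every formula is coNP-complete.*
3. *The problem in Point 2 can be solved in polynomial time for finite sets of Horn clauses.*

## 7. Related Work

The closest earlier results are those of Hansson (1994, 1999) and of Booth et al. (2011). They provide a sufficient condition for weak convexity, namely logical closure, together with counterexamples for bases and for Horn belief sets. Infra remainder sets were introduced by Booth, Meyer, and Varzinczak (2009). We are not aware of an earlier necessary and sufficient condition on the base for either form of convexity.

Other work on the gap between the two constructions concentrates on the operators. Falappa, Fermé, and Kern-Isberner (2006) study translations between incision functions and selection functions. J. S. Ribeiro (2022) constrains the choices made by smooth kernel contractions, those with saturated outcomes, so that they satisfy Relevance. Theorem 3 identifies the classical bases on which no such constraint is needed.

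The ordering of valuations by the premises they satisfy is familiar from premise semantics for counterfactuals (Lewis, 1981). J. S. Ribeiro (2024) uses relations on models to characterize partial meet and smooth kernel contraction on bases. What we add is the description of the bases on which these two classes agree.

Flouris, Plexousakis, and Antoniou (2006) and M. M. Ribeiro, Wassermann, Flouris, and Antoniou (2013) relate Recovery and Relevance to properties of the underlying logic. Our complemented layers are similar in spirit to the decomposability condition of the former, but concern one layer of one base. Delgrande and Wassermann (2013) develop Horn contraction from weak remainder sets, which we do not consider. The use of pairs of complementary literals in our $\Pi^p_2$-hardness proof follows a standard technique in the complexity of base change (Eiter & Gottlob, 1992).

## 8. Concluding Remarks

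We have determined where Convexity holds in classical logic. The main contributions are: (*i*) a three-formula test for the bases on which kernel and partial meet contraction coincide; (*ii*) a structure theorem for the bases on which saturated kernel and partial meet contraction coincide; and (*iii*) a complete list of the Horn belief sets, over finitely many atoms, on which infra and partial meet contraction coincide.

The proofs of Theorems 2 and 3 use only compactness and the Boolean connectives. They therefore apply to first-order sentences as well, with complete theories in place of valuations.

When the inputs are restricted to Horn formulas, our results cover Horn belief sets and the convexity of sets of definite clauses. A classification of arbitrary Horn bases under Horn inputs remains open.

## Appendix A. Proofs of Main Theorems

Fix a base $B$. A set of valuations is *clopen* if it has the form $[\psi]$ for a formula $\psi$, and *definable* if it has the form $[X]$ for some $X\subseteq B$. Definable sets are downward closed under $\le$. For $S\subseteq\mathcal W$, let $t(S)$ be the set of members of $B$ true throughout $S$, and let $\langle S\rangle=[t(S)]$. This is the least definable set including $S$. We write $\min S$ for the set of $w\in S$ such that no $v\in S$ has $v<w$.

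A subset of $B$ fails to entail $\varphi$ exactly when it is included in $t(u)$ for some $u\in[\neg\varphi]$. By compactness and Zorn's lemma, every such subset extends to a remainder set. This gives two standard facts, which we use without comment:

- $B\bot\varphi=\{t(w)\mid w\in\min[\neg\varphi]\}$;
- for every member $u$ of a clopen set $U$ there is a $w\in\min U$ with $w\le u$.

**Proof of Observation 1:**
Let $\not\models\varphi$. If $\beta$ lies in a $\varphi$-kernel $Y$, then $Y\setminus\{\beta\}$ extends to a remainder set, which omits $\beta$. If a remainder set $R$ omits $\beta\in B$, then by compactness $R\cup\{\beta\}$ includes a $\varphi$-kernel, which contains $\beta$. So $\bigcap(B\bot\varphi)$ is the complement in $B$ of the union of the kernels.

Moreover, a subset of $B$ fails to entail $\varphi$ exactly when it includes no kernel. Hence the possible outcomes of kernel contraction are the elements of $B\downarrow\varphi$, and those of saturated kernel contraction are its saturated elements. These include all partial meet outcomes.

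Finally, the set of kernels and the set of remainder sets determine each other, and an operator may choose independently for different such sets. So two of these classes of operators agree exactly when their possible outcomes agree for every $\varphi$. [QED]

**Lemma A.1** *If $|R\setminus R'|=1$ for all distinct $R,R'\in B\bot\varphi$, then $B$ is convex at $\varphi$. The converse holds when $B\bot\varphi$ has exactly two elements.*

**Proof:**
Let $X\in B\downarrow\varphi$ and $X\subseteq R\in B\bot\varphi$. It suffices to find, for each $\beta\in R\setminus X$, a remainder set which includes $X$ and omits $\beta$. Since $\beta\notin\bigcap(B\bot\varphi)$, some remainder set $R'$ omits $\beta$. Then $R\setminus R'=\{\beta\}$, so $X\subseteq R'$.

For the converse, let $B\bot\varphi=\{R,R'\}$ and $\beta\in R\setminus R'$. The set $R\setminus\{\beta\}$ belongs to $B\downarrow\varphi$ and differs from $R$ and $R'$. By convexity it equals $R\cap R'$. [QED]

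**Proof of Theorem 2:**
(1 ⇒ 2) Suppose $\alpha,\beta,\gamma$ violate Point 2, and let
$$\varphi=\neg\big((\alpha\wedge\beta\wedge\neg\gamma)\vee(\neg\alpha\wedge\neg\beta\wedge\gamma)\big).$$
Each remainder set meets $\{\alpha,\beta,\gamma\}$ either in $\{\alpha,\beta\}$ or in $\{\gamma\}$. Both kinds occur, since both disjuncts are satisfiable. If $R$ is of the first kind, then $R\setminus\{\beta\}\in B\downarrow\varphi$. This set contains $\alpha$ but not $\beta$, so it is not a partial meet outcome.

(2 ⇒ 3) Let $w$ and $v$ be incomparable. If $t(w)\setminus t(v)$ contained distinct $\alpha$ and $\beta$, these would violate Point 2 together with any $\gamma\in t(v)\setminus t(w)$.

(3 ⇒ 1) Distinct remainder sets are traces of incomparable valuations, so Lemma A.1 applies. [QED]

**Lemma A.2** *Let $U=[\neg\varphi]$ and $M=\min U$. Then $B$ is weakly convex at $\varphi$ if and only if*
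$$\langle M\rangle\cap Z=\langle M\cap Z\rangle\quad\text{for every definable }Z\text{ that meets }M.\tag{$*$}$$

**Proof:**
The maps $X\mapsto[X]$ and $Z\mapsto t(Z)$ are mutually inverse, inclusion-reversing bijections between saturated subsets of $B$ and definable sets. The saturated elements of $B\downarrow\varphi$ correspond to the definable $Z\subseteq\langle M\rangle$ that meet $M$. The partial meet outcomes correspond to the sets $\langle S\rangle$ with $\emptyset\ne S\subseteq M$.

Such a $Z$ has the form $\langle S\rangle$ exactly when $Z=\langle M\cap Z\rangle$. So weak convexity at $\varphi$ is $(*)$ restricted to $Z\subseteq\langle M\rangle$. The unrestricted form follows by applying this to $\langle M\rangle\cap Z$. [QED]

**Lemma A.3** *Every weakly convex base is layered.*

**Proof:**
A base is layered exactly when the relation "neither $w<v$ nor $v<w$" is transitive, the layers being its equivalence classes. So suppose, for a contradiction, that $a<c$ and that $y$ is incomparable with both. Choose $\alpha\in t(c)\setminus t(y)$ and $\beta\in t(y)\setminus t(a)$, and put
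$$D=[\alpha\wedge\neg\beta],\qquad E=[\beta\wedge\neg\alpha].$$
Then $a,c\in D$ and $y\in E$. Every member of $D$ is incomparable with every member of $E$, so $\min(V\cup E)=\min V\cup\min E$ for all $V\subseteq D$. Fix $e\in\min E$.

*Claim.* If $V\subseteq D$ is non-empty and clopen, and $x\in(\min D)\cap\langle\min V\rangle$, then $v\le x$ for some $v\in V$.

Suppose not. Then $[t(x)]\cap V=\emptyset$, and by compactness $[X]\cap V=\emptyset$ for some finite $X\subseteq t(x)$. Apply $(*)$ with $U=V\cup E$ and $Z=\langle x,e\rangle$. Since $Z\subseteq\langle M\rangle$, we get $Z=\langle M\cap Z\rangle$. Now $E\subseteq[\beta]$ and $x\notin[\beta]$, so $M\cap Z\not\subseteq E$. Hence $\langle x,e\rangle$ contains some $v\in V$.

Next apply $(*)$ with $U=(D\cap[X])\cup E$ and $Z=[\alpha]$. Both $x$ and $e$ are minimal in this $U$, so
$$v\in\langle x,e\rangle\cap[\alpha]\subseteq\langle\min(D\cap[X])\rangle\subseteq[X].$$
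This contradicts $[X]\cap V=\emptyset$ and proves the claim.

Choose $x\in\min D$ with $x\le a$, and $\gamma\in t(x)\setminus t(c)$. Let $V=D\cap[\neg\gamma]$, which contains $c$. No $v\in V$ satisfies $v\le x$, so by the claim $x\notin\langle\min V\rangle$. Thus some $\delta\in B$ is true throughout $\min V$ and false at $x$, and hence false at $c$.

The clopen set $V'=V\cap[\neg\delta]$ is therefore non-empty. Take $m\in\min V'$. As $\delta$ is false at $m$, we have $m\notin\min V$, so there is an $x'\in\min D$ with $x'<m$. Then $x'\in\langle\min V'\rangle$, and the claim gives a $v\in V'$ with $v\le x'<m$. This contradicts the choice of $m$. [QED]

Let $P$ be a layer of a layered base. Since definable sets are downward closed, we have:

**(L1)** A definable set that meets $P$ includes all earlier layers. A definable set that does not include $P$ misses all later layers.

The next fact is immediate from Definition 4.

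**(L2)** If $U$ meets $P$ and no earlier layer, then $\min U=U\cap P$.

**Lemma A.4** *Every layer of a weakly convex base is complemented or a fan.*

**Proof:**
Let $P$ be a layer which is not complemented, as witnessed by a finite $X\subseteq B$. Write $P_1=P\cap[X]$ and $P_0=P\setminus[X]$. Both are non-empty. Since $Y=t(P_0)$ fails to define $P_0$ within $P$,
$$\langle P_0\rangle\cap P_1\neq\emptyset.\tag{1}$$

Every $w\in P$ lies in a clopen subset of $P$. Indeed, choose $v\in P$ with a different trace, $\alpha\in t(w)\setminus t(v)$ and $\beta\in t(v)\setminus t(w)$. Then $w\in[\alpha\wedge\neg\beta]\subseteq P$ by (L1). Note also that $\min U=U$ whenever $U\subseteq P$.

*Step 1. If $\beta\in B$ splits $P$, then $\langle P_0\cap[\beta]\rangle$ misses $P_1$.*

Put $Q=P_0\cap[\beta]$. By (L1), $Q=[\beta]\setminus[X]$, so $Q$ is clopen. Suppose $w\in\langle Q\rangle\cap P_1$. Then $w\in[\beta]$. Choose $z\in P\setminus[\beta]$ and $\gamma\in t(z)\setminus t(w)$, and take clopen sets with
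$$w\in V_w\subseteq P_1\cap[\beta],\qquad z\in V_z\subseteq P\cap[\gamma\wedge\neg\beta].$$
Applying $(*)$ with $U=V_w\cup V_z$ and $Z=[\beta]$ gives $\langle w,z\rangle\cap[\beta]\subseteq\langle V_w\rangle\subseteq[X]$. So $\langle w,z\rangle$ misses $Q$.

Now apply $(*)$ with $U=Q\cup V_z$ and $Z=\langle w,z\rangle$. As $Z\subseteq\langle U\rangle$, we obtain $Z=\langle Z\cap V_z\rangle\subseteq[\gamma]$. But $w\notin[\gamma]$, a contradiction.

*Step 2. No $\beta\in B$ that splits $P$ has models in both $P_0$ and $P_1$.*

By Step 1 and (1), no member of $B$ which is true throughout $P_0$ splits $P$. Hence $P\subseteq\langle P_0\rangle$. Suppose $\beta$ splits $P$ and has a model in $P_0$. By (L1) and (L2), the clopen set $U=\mathcal W\setminus[X]$ has $\min U=P_0$. So $(*)$ gives
$$P\cap[\beta]\subseteq\langle P_0\rangle\cap[\beta]=\langle P_0\cap[\beta]\rangle,$$
and the last set misses $P_1$ by Step 1.

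*Step 3. $P$ is a fan.*

Suppose $\beta\in B$ splits $P$ and holds at $x,y\in P$ with different traces. Choose $\gamma\in t(x)\setminus t(y)$. Let $z$ belong to whichever of $P_0$ and $P_1$ does not contain $x$. By Step 2, $z\notin[\beta]$, and every member of $B$ true at both $x$ and $z$ is true throughout $P$. In particular $y\in\langle x,z\rangle$.

Take clopen sets with $x\in V_x\subseteq P\cap[\beta\wedge\gamma]$ and $z\in V_z\subseteq P\cap[\neg\beta]$. By $(*)$,
$$y\in\langle V_x\cup V_z\rangle\cap[\beta]=\langle V_x\rangle\subseteq[\gamma],$$
a contradiction. [QED]

**Proof of Theorem 3:**
The "only if" part is given by Lemmas A.3 and A.4.

For the "if" part, let $B$ be stratified and let $U$ be non-empty and clopen. Let $P$ be the layer of a minimal member of $U$. Then $U$ meets no earlier layer, and $M=\min U=U\cap P$. Let $Z$ be definable and meet $M$. We verify $(*)$, in which the inclusion from right to left always holds.

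If $P\subseteq Z$, both sides equal $\langle M\rangle$. Otherwise, by (L1), $Z$ misses all later layers and $\langle M\cap Z\rangle$ includes all earlier ones. It therefore suffices to show that each $w\in P\cap\langle M\rangle\cap Z$ has the same trace as some member of $M$, since that member then lies in $M\cap Z$.

If $P$ is a fan, some member of $B$ true throughout $Z$ splits $P$. So all members of $Z\cap P$ have the same trace, and one of them is in $M$.

If $P$ is complemented, suppose no member of $M$ has the trace of $w$. Then no $u\in U$ satisfies $u\le w$. By compactness there is a finite $X\subseteq t(w)$ with $[X]\cap U=\emptyset$. This $X$ splits $P$, so $[Y]\cap P=P\setminus[X]$ for some $Y\subseteq B$. Then $M\subseteq[Y]$ and $w\notin[Y]$, contradicting $w\in\langle M\rangle$. [QED]

**Lemma A.5** *Let $B$ be finite and layered, and let $P$ be a layer with at least two traces. Then $P$ is complemented if and only if, for every $w\in P$, some $\beta\in B$ is false at exactly those members of $P$ which have trace $t(w)$.*

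**Proof:**
The members of $P$ with trace $t(w)$ are those in $[t(w)]$. If $P$ is complemented, take $Y$ for $X=t(w)$, and choose $\beta\in Y$ false at $w$. Conversely, given $X$, let $Y$ consist of one such $\beta$ for each trace occurring in $P\cap[X]$. [QED]

**Proof of Corollary 1:**
By Theorem 3, $B$ is stratified. It has at most $n+1$ layers, since one trace from each layer gives a strict chain of subsets of $B$.

A layer with $j\ge2$ traces is split by at least $j$ members of $B$. For a complemented layer this follows from Lemma A.5. In a fan, each trace contains a splitting formula, and no two traces share one. By (L1), a member of $B$ splits at most one layer. So these layers contribute at most $n$ traces, and the others at most $n+1$. With $k$ independent formulas we get $2^k\le2n+1$, and hence $n\ge2^{k-1}$.

Now let $k\ge3$, and let $I(w)=\{i\mid w\in[\beta_i]\}$. Call $w$ *mixed* if $I(w)$ is a non-empty proper subset of $\{1,\ldots,k\}$. If neither of $I(w)$ and $I(v)$ includes the other, then $w$ and $v$ lie in the same layer. Every non-empty proper subset is incomparable with some singleton, and distinct singletons are incomparable. So all mixed valuations lie in one layer $P$.

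Every $\beta_i$ splits $P$. The patterns $\{1\}$ and $\{1,2\}$ show that $P$ is not a fan, so it is complemented. By (L1), all the $\beta_i$ are true on earlier layers and false on later ones.

Let $\psi$ be a Boolean combination as in the statement. We may assume $\psi\not\equiv\bigwedge_i\beta_i$, so that $\psi$ splits $P$. By Lemma A.5, $[Y]\cap P=[\psi]\cap P$ for some $Y\subseteq B$. Both $Y$ and $\psi$ hold on all earlier layers and fail on all later ones. So $[Y]=[\psi]$. [QED]

**Proof of Theorem 4:**
Identify a valuation with the set of atoms it makes true. We use the standard fact that a set of valuations is the set of models of a Horn formula exactly when it is closed under pairwise intersection. Take $B=H$, and put $G=[H]$ and $N=\mathcal W\setminus G$. Then $\langle S\rangle$ is the closure of $G\cup S$ under pairwise intersection. In particular,
$$\langle e\rangle=G\cup\{e\}\cup\{e\cap g\mid g\in G\}.$$
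Call a valuation *large* if it omits at most one atom. We need two facts.

**(H1)** A large valuation is not the intersection of two other valuations. So it belongs to $\langle S\rangle$ only if it belongs to $G\cup S$. The large valuations are exactly the countermodels of the non-tautological Horn clauses which mention every atom, and each such clause has one countermodel.

**(H2)** Suppose $G$ contains every valuation containing the atom $q$, and let $c=\mathfrak P\setminus\{q\}$. Then $N$ is closed under supersets within $c$, and the definable sets are the sets $G\cup S$ with $S\subseteq N$ closed under subsets within $N$. In particular, $\le$ is inclusion on $N$.

To see (H2), note that $x=y\cap(x\cup\{q\})$ whenever $x\subseteq y\subseteq c$. So every definable set, including $G$, is closed under subsets within $c$. Conversely, a family closed under supersets within $c$ is the set of countermodels of the conjunction of the clauses $\bigwedge x\to q$, for $x$ in the family.

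(3 ⇒ 2) In case (a), (H1) shows that $G\cup S$ is definable for every $S\subseteq N$. So the layers are $G$ and $N$, when non-empty, and $N$ is complemented.

In cases (b) and (c), (H2) applies. A member of $N$ is then included in every member of $N$ of greater cardinality. So the layers are $G$ and the sets of members of $N$ of equal cardinality. By (H2), every subset of one of the latter layers is its intersection with a definable set, so these layers are complemented. In all cases $G$ has at most one trace.

(2 ⇒ 1) This follows from Theorem 3.

(1 ⇒ 3) By Lemma A.2, $(*)$ holds whenever $U$ is the set of countermodels of a Horn formula. If every member of $N$ is large, $H$ has form (a).

Otherwise let $x$ be maximal under inclusion among the members of $N$ which are not large. Take distinct atoms $q,r\notin x$. As $x=(x\cup\{q\})\cap(x\cup\{r\})$, one of these two valuations is in $N$, say $c=x\cup\{r\}$. By maximality $c$ is large. So $c=\mathfrak P\setminus\{q\}$ and $x=\mathfrak P\setminus\{q,r\}$. Let $d=\mathfrak P\setminus\{r\}$.

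We observe that if $e\in N\setminus\{c\}$ is large and $x\in\langle c,e\rangle$, then $x=e\cap g$ for some $g\in G$. Indeed, by (H1) the set $U=\{c,e\}$ is the set of countermodels of a Horn formula, $\min U=U$, and $c\notin\langle x,e\rangle$. So $(*)$ gives $\langle x,e\rangle=\langle e\rangle$, as required.

If $d\in N$, the observation with $e=d$ gives $x=d\cap g$. This forces $g\in\{x,c\}$, which is impossible. So $d\in G$, and $x=c\cap d\in\langle c\rangle$. If $N$ had a large member $e\ne c$, the observation would now give $x=e\cap g$. Then $x\subseteq e$ and $e\notin\{c,d\}$, so $e=\mathfrak P$ and $x=g\in G$, which is again impossible.

Hence $c$ is the only large member of $N$. Every valuation containing $q$ is an intersection of large valuations other than $c$, so it lies in $G$, and (H2) applies.

Let $\mathcal D=\{c\setminus y\mid y\in N\}$. This family is closed under subsets. If all its members have at most one element, $H$ has form (b). Otherwise it contains a pair $\{s,s'\}$. Suppose it also contains $\{s''\}$ for a third atom $s''$, and put
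$$a=c\setminus\{s,s'\},\qquad b=c\setminus\{s\},\qquad y=c\setminus\{s''\}.$$
The Horn formula $(\bigwedge b\to q)\wedge(\bigwedge y\to q)$ has $M=\{b,y\}$ as its set of minimal countermodels. The set $Z=\langle a,y\rangle$ is included in $\langle M\rangle$ and meets $M$ only in $y$. But $a\notin\langle y\rangle$, contrary to $(*)$. So $\mathcal D$ is the power set of $\{s,s'\}$, and $H$ has form (c). [QED]

**Proof of Theorem 5:**
For the "if" part, by Theorem 2 we need only consider a base whose members have distinct heads. Such a base is finite. For $X\subseteq B$ and a set of atoms $S$, let $f_X(S)$ be the set of atoms derivable from $S$ by forward chaining with $X$.

We have $f_X(S)\cap f_Y(S)=f_{X\cap Y}(S)$. Indeed, an atom outside $S$ which lies in the left-hand side is derived in both cases by the unique clause having it as head. That clause is in $X\cap Y$ and its body is included in the left-hand side. The equality follows by induction on the stage at which the atom enters $f_X(S)$.

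Every clause entailed by $B$ is definite, since the valuation $\mathfrak P$ satisfies $B$. So the subsets of $B$ entailing a given Horn formula $\varphi$ are closed under intersection. If $B\models\varphi$, there is therefore a least such subset $L$. The remainder sets are the sets $B\setminus\{\beta\}$ with $\beta\in L$, and Lemma A.1 applies. The case $B\not\models\varphi$ is trivial.

For the "only if" part, let $B_q$ be the set of members of $B$ with head $q$, and suppose $|B_q|\ge2$. Suppose also that $B_r\ne\emptyset$ for some $r\neq q$. The Horn formula with countermodels $\mathfrak P\setminus\{q\}$ and $\mathfrak P\setminus\{r\}$ has the two remainder sets $B\setminus B_q$ and $B\setminus B_r$, which contradicts Lemma A.1. So $B=B_q$.

Now let $w$ and $v$ be incomparable. Neither contains $q$. The remainder sets for $(\bigwedge w\to q)\wedge(\bigwedge v\to q)$ are $t(w)$ and $t(v)$, because making further atoms other than $q$ true can only shrink a trace. By Lemma A.1, $|t(w)\setminus t(v)|=1$. So $B$ passes the test of Theorem 2. [QED]

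**Proof of Theorem 6:**
(1) For convexity, call every subset of $B$ *admissible*. For weak convexity, call the saturated subsets admissible. Let $X^+$ be the least admissible superset of $X$. We claim that the property fails at $\varphi$ exactly when there are an admissible $X\in(B\downarrow\varphi)\setminus(B\bot\varphi)$ and a $\gamma\in B\setminus X$ such that
$$\gamma\in(X\cup\{\beta\})^+\quad\text{whenever }\beta\in B\setminus X\text{ and }X\cup\{\beta\}\not\models\varphi.$$
Given these, every remainder set including $X$ contains $\gamma$, so $X$ is not a partial meet outcome. Conversely, let $X$ be a maximal admissible element of $B\downarrow\varphi$ which is not a partial meet outcome. It is not a remainder set, so there is at least one $\beta$ as above. The corresponding sets $(X\cup\{\beta\})^+$ are partial meet outcomes by maximality. So is their intersection, which therefore contains some $\gamma\notin X$.

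To certify failure, guess $X$, $\gamma$, and for each member of $B\setminus X$ a remainder set omitting it. All conditions can then be checked with polynomially many entailment tests. So both problems are in $\Pi^p_2$.

For hardness, take a quantified Boolean formula $\forall\vec x\,\exists\vec y\,\theta$ and fresh atoms $p,q$. Let $B$ consist of all literals over $\vec x,p,q$, and let $\varphi=p\wedge q\wedge\neg\theta$. The remainder sets are the maximal consistent subsets of $B$ which are consistent with $\neg\varphi$. They include all those containing $\neg p$ or $\neg q$, so their intersection is empty.

If the quantified formula is true, every maximal consistent subset of $B$ is a remainder set. Every consistent subset is an intersection of these, so $B$ is convex at $\varphi$. If it is false, let $X$ consist of $p$ and the literals of an assignment to $\vec x$ under which $\theta$ is unsatisfiable. Then $X$ is a saturated element of $B\downarrow\varphi$, and the only remainder set including it is $X\cup\{\neg q\}$. So $B$ is not weakly convex at $\varphi$.

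(2) By Theorem 2, a failure of convexity is certified by three members of $B$ and two valuations.

For weak convexity, let $n=|B|$. By Definitions 4 and 5 and Lemma A.5, stratification is a condition on the family of traces which can be checked in polynomial time when the family is listed. The condition passes to non-empty subfamilies, since being layered, being a fan, and the condition of Lemma A.5 all do. By Theorem 3 and Corollary 1, a failure is therefore certified either by $2n+2$ valuations with distinct traces, or by at most $2n+1$ valuations whose traces violate the condition.

For hardness, given a formula $\psi$, let $B=\{p\wedge\psi,\ q\wedge\psi,\ r\wedge\psi\}$ with $p,q,r$ fresh. If $\psi$ is unsatisfiable, there is a single trace and $B$ is convex. Otherwise every subset of $B$ is a trace, and $B$ is not layered.

(3) A conjunction of Horn clauses and negated Horn clauses can be tested for satisfiability in polynomial time, since a negated clause is a conjunction of literals. This settles the three-formula test. It also lets us list the traces of the first $i$ members of $B$, for $i=1,\ldots,n$ in turn. If the list ever has more than $2n+1$ entries, $B$ is not weakly convex. Otherwise we check stratification on the final list. [QED]
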